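# A Short Proof of Compositional Generalization for CRM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier generalizes compositionally if it handles combinations of attributes that it never saw in training. For $m$ attributes with $d$ values each and data with additive energies, Mahajan et al. (2025) proved that *compositional risk minimization* (CRM) is Bayes optimal on all $d^m$ combinations, with probability greater than $1-1/c$, once it has been fitted to $2c(md+d\log d)$ random ones. We give a self-contained proof that takes about a page. We first observe that the CRM bias is the log partition function of an implicit density model, so that extrapolation follows from linearity and Bayes' rule. We then control the random training set with a greedy count and a potential that contracts at every draw. The proof holds for every $d$ and lowers the required number of combinations to $m(d-1)+d\log(cd)$.

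## 1 Introduction

Someone who knows waterbirds and knows forests can recognize a waterbird in a forest without having seen one there. Learning machines need the same ability, because the number of attribute combinations grows exponentially with the number of attributes and no training set covers them all.

Mahajan et al. (2025) gave a guarantee of this kind for their method, CRM. It has two parts. CRM extrapolates exactly to the *discrete affine hull* of the training combinations (their Theorem 2), and the hull of a few random combinations is the whole grid. Together these give their main result (their Theorem 3). In this work we prove both parts from the definitions. The only outside tools are Bayes' rule and the inequalities of Bernoulli and Markov.

We make two contributions.

- *Extrapolation by normalization:* A fitted additive energy classifier defines unnormalized conditional densities, and the second step of CRM normalizes them. This replaces the long posterior computation in the original proof.
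- *Hull growth by contraction:* A hull of codimension $k$ occupies at most a fraction $(1-1/d)^k$ of the grid. As a result, one potential shrinks in expectation by the factor $1-1/d$ at every draw. The argument needs no waiting times or case distinctions, and it gives an exponentially small failure probability.

## 2 Problem Setting

### 2.1 Compositional Shifts

We use the setting of Mahajan et al. (2025). Fix $m\ge1$ and $d\ge2$. Each input $x\in\mathbb R^n$ has a *group* $z=(z_1,\dots,z_m)$ in the grid $\mathcal Z=\{1,\dots,d\}^m$. In their Waterbirds example, $z_1$ is the bird (WB or LB) and $z_2$ is the background (W or L). Logarithms are natural.

The training and test distributions are $p(z)p(x|z)$ and $q(z)q(x|z)$. The two priors have supports $\mathcal Z^{\mathsf{train}}$ and $\mathcal Z^{\mathsf{test}}$. Let $\mathcal Z^\times$ be the smallest Cartesian product containing $\mathcal Z^{\mathsf{train}}$. We call $q$ a *compositional shift* of $p$ if

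1. $q(x|z)=p(x|z)$ for all $z\in\mathcal Z^\times$, and
2. $\mathcal Z^{\mathsf{test}}\subseteq\mathcal Z^\times$.

The original definition also asks that some test group be unseen. The proofs do not need this.

### 2.2 Additive Energy Distributions

Let $\sigma(z)\in\{0,1\}^{md}$ be the concatenation of the one-hot encodings of $z_1,\dots,z_m$. The data follow an *additive energy distribution* (AED) if, for some $E:\mathbb R^n\to\mathbb R^{md}$,

$$
p(x|z)=\frac{1}{\mathbb Z(z)}\,e^{-\langle\sigma(z),E(x)\rangle}\qquad\text{for all } z\in\mathcal Z^\times, \tag{1}
$$

where $\mathbb Z(z)<\infty$ is the normalizing constant. These densities are positive everywhere, and so is the marginal $p(x)$.

## 3 Provable Compositional Generalization

We treat densities first, then classifiers, then random training sets. Theorems 1–3 are numbered to match their counterparts in Mahajan et al. (2025). Complete proofs are in Appendix A.

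### 3.1 Discrete Affine Hull

For nonempty $A\subseteq\mathcal Z$, the *discrete affine hull* $\mathsf{DAff}(A)$ is the set of groups $z'\in\mathcal Z$ such that

$$
\sigma(z')=\sum_{z\in A}\alpha_z\,\sigma(z)\quad\text{for some real }\alpha_z\text{ with }\sum_{z\in A}\alpha_z=1. \tag{2}
$$

For example, $\sigma(\mathrm{WB},\mathrm L)=\sigma(\mathrm{WB},\mathrm W)+\sigma(\mathrm{LB},\mathrm L)-\sigma(\mathrm{LB},\mathrm W)$. A coordinate that vanishes on $\sigma(A)$ vanishes on every affine combination, so $\mathsf{DAff}(\mathcal Z^{\mathsf{train}})\subseteq\mathcal Z^\times$.

Write $\dim A$ for the dimension of the affine span of $\sigma(A)$, and define the *codimension*

$$
k(A)=m(d-1)-\dim A .
$$

All encodings lie in the affine space where each of the $m$ blocks sums to one, and this space has dimension $m(d-1)$. Hence $k(A)\ge0$, and $k(A)=0$ implies $\mathsf{DAff}(A)=\mathcal Z$. The sets $A$ and $\mathsf{DAff}(A)$ have the same codimension.

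### 3.2 Extrapolation of Unnormalized Densities

We write $g\propto h$ if $g(x)/h(x)$ does not depend on $x$.

**Theorem 1.** *Suppose $p(\cdot|z)$ is an AED. Given $w:\mathbb R^n\to(0,\infty)$ and $\hat E:\mathbb R^n\to\mathbb R^{md}$, put*

$$
g_z(x)=w(x)\,e^{-\langle\sigma(z),\hat E(x)\rangle}. \tag{3}
$$

*If $g_z\propto p(\cdot|z)$ for all $z\in\mathcal Z^{\mathsf{train}}$, then the same holds for all $z\in\mathsf{DAff}(\mathcal Z^{\mathsf{train}})$.*

The case $w=1$ is the generative theorem of Mahajan et al., and the proof in Appendix A.1 is their linearity argument. Carrying the factor $w$ lets us apply it to classifiers.

### 3.3 Extrapolation of CRM

CRM first fits an *additive energy classifier* to the training groups:

$$
\hat p(z|x)=\frac{\hat p(z)\,e^{-\langle\sigma(z),\hat E(x)\rangle-\hat B(z)}}{D(x)},
\qquad
D(x)=\sum_{z'\in\mathcal Z^{\mathsf{train}}}\hat p(z')\,e^{-\langle\sigma(z'),\hat E(x)\rangle-\hat B(z')}. \tag{4}
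$$

Here $\hat E$ and $\hat B$ are learned, and $\hat p(z)>0$ is the training prior or any estimate of it. CRM then computes the *extrapolated bias*

$$
B^\star(z)=\log\mathbb E_{x\sim p}\left[\frac{e^{-\langle\sigma(z),\hat E(x)\rangle}}{D(x)}\right]. \tag{5}
$$

Given a test prior $\hat q(z)$, it predicts

$$
\hat q(z|x)=\frac{\hat q(z)\,e^{-\langle\sigma(z),\hat E(x)\rangle-B^\star(z)}}{\sum_{z'}\hat q(z')\,e^{-\langle\sigma(z'),\hat E(x)\rangle-B^\star(z')}}, \tag{6}
$$

where the sum runs over the support of that prior. The original guarantees assume the following.

**Assumption (H).** The conditionals $p(\cdot|z)$ form an AED, and $q$ is a compositional shift of $p$. The fit is exact: $\hat p(z|x)=p(z|x)$ for all $z\in\mathcal Z^{\mathsf{train}}$ and all $x$. The test prior is known: $\hat q(z)=q(z)$ for all $z$.

**Theorem 2.** *Under (H), if $\mathcal Z^{\mathsf{test}}\subseteq\mathsf{DAff}(\mathcal Z^{\mathsf{train}})$, then $\hat q(z|x)=q(z|x)$ for all $z\in\mathcal Z^{\mathsf{test}}$ and $x\in\mathbb R^n$.*

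*Proof sketch.* Apply Theorem 1 with $w(x)=p(x)/D(x)$. Equation (5) says that $e^{B^\star(z)}=\int g_z$, so (6) is Bayes' rule for the normalized $g_z$. See Appendix A.2.

**Growth of the discrete affine hull.** It remains to determine how many random groups make the hull equal to the grid. As in the original proof, groups are drawn from all $d^m$ possibilities, with replacement.

**Theorem 3 (Main theorem).** *Let $c\ge1$, and let $\mathcal Z^{\mathsf{train}}$ consist of $s$ independent uniform draws from $\mathcal Z$, where*

$$
s\ \ge\ m(d-1)+d\log(cd). \tag{7}
$$

*With probability greater than $1-1/c$, we have $\mathsf{DAff}(\mathcal Z^{\mathsf{train}})=\mathcal Z^\times=\mathcal Z$. On this event, (H) implies $\hat q(z|x)=q(z|x)$ for all $z\in\mathcal Z^{\mathsf{test}}$ and $x\in\mathbb R^n$. This includes the case $\mathcal Z^{\mathsf{test}}=\mathcal Z^\times$.*

The original theorem assumes that $d$ is sufficiently large and $s\ge2c(md+d\log d)$. It follows from ours, even without the factor 2, because $\log c\le c-1$ gives

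$$
m(d-1)+d\log(cd)\ \le\ md+d\log d+(c-1)d\ \le\ c\,(md+d\log d).
$$

For $0<c<1$ the original statement is vacuous.

*Proof sketch.* Let $\lambda=1-1/d$. Fixing the attributes one at a time to their most frequent values shows that a hull of codimension $k$ occupies at most a fraction $\lambda^k$ of the grid. This makes $\lambda^{-k}-1$ contract in expectation by the factor $\lambda$ at each draw, and Markov's inequality finishes the proof. See Appendix A.3.

### 3.4 Further Insights on the Proof

**Which steps are no longer needed?** The original proof of Theorem 2 (their Appendix D.2) does not use Theorem 1. It expresses the partition function, the density and the posterior of an unseen group through the coefficients $\alpha_z$, then substitutes the classifier and cancels terms. Recognizing (5) as a normalizing integral removes this computation.

The original growth proof (their Appendix D.4) rests on their Lemma 3, which says that a hull occupying a fraction $u\ge1/2$ of the grid has $k\le2d(1-u)$. Its induction compares several auxiliary affine spans and ends with a two-variable inequality proved by differentiation. The sampling process is then cut into geometric waiting times and split into two phases at $u=1/2$, and a harmonic sum is estimated.

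Our bound $u\le\lambda^k$ is a product of one factor per attribute, so it needs no auxiliary spans. It holds for every $u$, so all draws are treated alike. It also implies their lemma, since $k\le d\log(1/u)\le d(1-u)/u$.

**Are both terms in (7) needed?** Yes, if the hull is to fill the grid. Reaching dimension $m(d-1)$ takes at least $m(d-1)+1$ draws. All $d$ values of the first attribute must also appear, which takes $d\sum_{j=1}^d 1/j>d\log d$ draws on average.

## 4 Related Works

**Compositional generalization.** Du et al. (2020) compose concepts by adding energies, and Lachapelle et al. (2023) prove Cartesian-product extrapolation for additive decoders. CRM, the discrete affine hull and the guarantees reproved here are due to Mahajan et al. (2025). Theirs is the only earlier proof of the main theorem that we know. We keep three of its ideas: linearity in $\sigma(z)$, tracking the dimension of the hull, and passing to a largest slice. Uselis et al. (2026) use the rank of the same one-hot design matrix to recover additive factors of embeddings.

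**Tensor completion.** The same spanning problem arises in rank-one tensor completion. Gomez-Leos and López (2024) show that a new draw leaves a proper span with probability at least $1/d$, which corresponds to the case $k=1$ of our Lemma 1. They deduce that $O((md)^2\log d)$ draws suffice. Hamaguchi and Tanigawa (2024) obtain the sharp leading term $d\log d$ for generic low-rank completion when $m$ is fixed. Neither statement gives $O(md+d\log d)$ uniformly in $m$.

**Random matrices and drift.** For $d=2$, Lemma 1 is the classical bound of Odlyzko (1988) on the number of cube vertices in a subspace. Nguyen and Wood (2022) use a weighted version for matrices with independent entries and derive a rank estimate of the same form as our Theorem 4. Those results do not apply directly here, because the entries of a one-hot block are dependent. Applying Markov's inequality to a contracting potential is the multiplicative drift method (Doerr and Goldberg, 2010; Doerr et al., 2012).

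## 5 Conclusion

The guarantee for CRM follows from two facts. The extrapolated bias normalizes an implicit density model, and the relative size of a hull decays geometrically with its codimension. Proving these directly gives a shorter argument and a smaller sample bound, with logarithmic rather than linear dependence on $c$.

**Limitations.** Like the original, our theorem assumes exactly additive energies, an exact fit and a known test prior. It counts training groups and does not bound the number of examples needed within each group.

## Appendix A: Proofs

### A.1 Proof for Theorem 1: Extrapolation of Unnormalized Densities

By (1) and (3), $g_z\propto p(\cdot|z)$ holds exactly when

$$
F_z(x)=\log w(x)+\langle\sigma(z),E(x)-\hat E(x)\rangle
$$

is constant in $x$. If $z'$ satisfies (2) with $A=\mathcal Z^{\mathsf{train}}$, then $F_{z'}=\sum_z\alpha_zF_z$, which is a combination of constants. ∎

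### A.2 Proof for Theorem 2: Extrapolation of CRM

Take $w(x)=p(x)/D(x)$ in (3). For a training group $z$, the exact fit and (4) give

$$
p(z)\,p(x|z)=p(x)\,\hat p(z|x)=\hat p(z)\,e^{-\hat B(z)}\,g_z(x).
$$

So $g_z\propto p(\cdot|z)$ for every training group, and by Theorem 1 for every test group. Since $\int g_z(x)\,dx=e^{B^\star(z)}$ by (5), the constant of proportionality is $e^{B^\star(z)}$. Thus, for $z\in\mathcal Z^{\mathsf{test}}$, the bias $B^\star(z)$ is finite and

$$
e^{-\langle\sigma(z),\hat E(x)\rangle-B^\star(z)}=\frac{p(x|z)}{w(x)}=\frac{q(x|z)}{w(x)} .
$$

Substitute this into (6). The factor $w(x)$ cancels, leaving

$$
\hat q(z|x)=\frac{q(z)\,q(x|z)}{\sum_{z'}q(z')\,q(x|z')}=q(z|x). \qquad ∎
$$

### A.3 Proof for Theorem 3: Growth of the Discrete Affine Hull

Throughout, $\lambda=1-1/d$.

**Lemma 1.** *Every nonempty $A\subseteq\mathcal Z$ satisfies $|A|/d^m\le\lambda^{k(A)}$.*

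*Proof.* Put $A_0=A$. For $i=1,\dots,m$, let $j_i$ be the number of values that attribute $i$ takes on $A_{i-1}$. Choose a most frequent value, and let $A_i$ consist of the groups in $A_{i-1}$ with that value. Then

$$
|A_{i-1}|\le j_i\,|A_i|
\qquad\text{and}\qquad
\dim A_{i-1}\ge\dim A_i+(j_i-1).
$$

For the second inequality, add back to $A_i$ one group for each of the $j_i-1$ discarded values. Each new encoding has a 1 in a coordinate where all those already present have a 0, so each raises the dimension.

The set $A_m$ is a single group. Hence $|A|\le\prod_i j_i$ and $\dim A\ge\sum_i(j_i-1)$, and the latter says that $k(A)\le\sum_i(d-j_i)$. By Bernoulli's inequality,

$$
\frac{|A|}{d^m}\le\prod_{i=1}^m\Big(1-\frac{d-j_i}{d}\Big)\le\prod_{i=1}^m\lambda^{d-j_i}\le\lambda^{k(A)}. \qquad ∎
$$

**Theorem 4.** *Let $S_t$ be the set of groups obtained in the first $t$ independent uniform draws from $\mathcal Z$. For every $s\ge1$,*

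$$
\mathbb P\big(\mathsf{DAff}(S_s)\ne\mathcal Z\big)<d\,\lambda^{\,s-m(d-1)} .
$$

*Proof.* Put $X_t=\lambda^{-k(S_t)}-1\ge0$. Condition on $S_t$, and write $k=k(S_t)$ and $u=|\mathsf{DAff}(S_t)|/d^m$. Lemma 1, applied to $\mathsf{DAff}(S_t)$, gives $u\lambda^{-k}\le1$.

With probability $u$ the next draw lies in the hull and the codimension stays at $k$. Otherwise it drops to $k-1$. Therefore

$$
\mathbb E[X_{t+1}\mid S_t]
=\lambda^{1-k}+(1-\lambda)\,u\lambda^{-k}-1
\le\lambda^{1-k}-\lambda
=\lambda X_t .
$$

Since $k(S_1)=m(d-1)$, it follows that $\mathbb E[X_s]<\lambda^{s-1-m(d-1)}$.

If $\mathsf{DAff}(S_s)\neq\mathcal Z$, then $k(S_s)\ge1$, so $X_s\ge\lambda^{-1}-1=1/(d\lambda)$. By Markov's inequality, this has probability at most $d\lambda\,\mathbb E[X_s]<d\,\lambda^{s-m(d-1)}$. ∎

*Proof of Theorem 3.* Since $\lambda\le e^{-1/d}$, condition (7) gives $d\,\lambda^{s-m(d-1)}\le d\,e^{-\log(cd)}=1/c$. By Theorem 4, $\mathsf{DAff}(\mathcal Z^{\mathsf{train}})=\mathcal Z$ with probability greater than $1-1/c$. On this event $\mathcal Z^\times=\mathcal Z$ and every test group lies in the hull, so Theorem 2 applies. ∎
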